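# Trading Stages for Oracle Calls in Approximate Multi-Way Joins with Statistical Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximate joins over unstructured data call an expensive Oracle on a limited number of record pairs and return a confidence interval. Blocking-augmented sampling makes these calls in two stages: a pilot and a main sample. We ask what a limit on the number of stages costs, and determine the exponent for chain joins.

We propose Staged Ripple Join (SRJ). Take any fully adaptive algorithm with valid intervals and budget $b$, on tables of at least $20b$ rows. On every input, SRJ matches its interval width, up to an $\varepsilon$ fraction of the answer, using $r$ stages and $\tilde O(b^{2r/(2r-1)})$ calls. This exponent does not grow with the length of the chain. It is optimal for every chain of at least $2r+2$ tables, while shorter chains need only $\tilde O(b)$ calls. For tree-shaped joins, $r$ stages avoid a polynomial loss exactly when the diameter is at most $2r$, and branching can push the exponent arbitrarily close to 2.

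## 1 Introduction

Language models let analysts join tables on conditions written in natural language. For example, an engineering manager can count the links from customer complaints to code changes:

```sql
SELECT COUNT(*) FROM complaints c
JOIN tickets t ON NL('{t.text} was filed about {c.text}')
JOIN patches p ON NL('{p.diff} resolves {t.text}')
```

Each condition is decided by an *Oracle*, a model or a person that labels one pair of records at a time. Zhu, Jin, Mo and Kang [1] answer such queries with a fixed Oracle budget and a confidence interval (CI). Their algorithm, blocking-augmented sampling (BaS), labels a pilot sample and then uses it to choose all remaining calls.

Few stages are desirable because a job sent to a batch API or to human labelers can take hours. However, more stages allow better choices of pairs. This raises our question: **is one pilot enough for a multi-way join, and what is each further stage worth?**

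**The Trade-off.** The table gives our answer for a chain of $k$ large tables. It shows the budget that $r$ stages need in order to match a fully adaptive budget $b$ on every input, up to logarithmic factors.

| Stages | 1 | 2 | 3 | $r$ |
|---|---|---|---|---|
| Budget $b$ suffices for | $k\le3$ | $k\le5$ | $k\le7$ | $k\le 2r+1$ |
| Budget for every longer chain | $b^2$ | $b^{4/3}$ | $b^{6/5}$ | $b^{2r/(2r-1)}$ |

One might expect the exponent to be 2 on long chains, since following a match through the tables takes one stage per table. The statistical guarantee changes this. A long stretch of matches that are hard to find also prevents the *adaptive* algorithm from certifying a narrow CI.

We make three contributions:

1. We design SRJ, which runs in any prescribed number of stages and returns finite-sample CIs without embeddings.
2. We prove that SRJ attains the budgets above, input by input, against every valid algorithm with any embeddings.
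3. We prove matching lower bounds, and show that the trade-off fails for branching joins and for small tables.

## 2 Query Semantics

**Oracle.** A query is a tree $G=(V,E)$ on $k\ge2$ vertices. Each vertex $v$ is a table $T_v$ and each edge is a predicate. The query is a *chain* if $G$ is a path. A *labeling* assigns 0 or 1 to every pair of rows from adjacent tables. One Oracle call reveals one label.

**Selectivity.** For $W\subseteq V$, a tuple in $\prod_{v\in W}T_v$ is *positive* if it satisfies all predicates inside $W$. Let $\mu(W)$ be the fraction of positive tuples, with $\mu(\emptyset)=1$. This quantity is multiplicative over the connected components of $W$. We estimate $\mu=\mu(V)$, which is `COUNT` divided by the size of the cross product.

**Stages and Guarantees.** An *$r$-stage* algorithm submits $r$ batches of calls, each chosen from the answers to earlier batches. Its *budget* bounds the total number of calls on every run. It may use arbitrary embeddings for free. It is *valid* if its output $[l,u]$ satisfies $\mathbb P[l\le\mu\le u]\ge0.95$ for every labeling, however poorly the embeddings predict that labeling. This is the coverage requirement of [1], imposed at finite budgets.

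Throughout, $0<\varepsilon\le1$, and $\tilde O$ hides a factor $C_k(\varepsilon^{-1}\ln 2b)^{O(k)}$, where $C_k$ depends only on $k$.

## 3 Background

**Sampling.** Ripple join [2] samples each table and evaluates the join of the samples. Wander Join [3] follows indices from one table to the next, and Weighted Wander Join [1] replaces the indices by embedding similarities.

**Semi-join Reduction.** Once a predicate has been evaluated, rows without a partner can be discarded [4]. This makes neighboring predicates cheaper.

**Limitations.** Ripple join needs one stage, but its cost is quadratic in the sample sizes. Semi-join reduction can remove that cost, but its number of stages grows with the length of the chain.

## 4 Staged Ripple Join

SRJ rests on three observations:

1. A sampled join can be evaluated in few stages by postponing its expensive predicates (§4.1).
2. The selectivity is the volume of a region whose points can be tested on sampled joins (§4.2).
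3. The volume lost to unfinished tests is bounded by the selectivities of smaller joins (§4.3).

### 4.1 Capped Evaluation

We are given samples $S_v$ and a cap $B$. All predicates start *open*, and the *closed* predicates group the tables into components. A row is *live* if it belongs to a positive sampled tuple of its component.

> **Algorithm 1: Capped evaluation.** In each of $r$ stages, select every open predicate that has at most $B$ pairs of live rows. Label all these pairs and close the selected predicates. The evaluation *finishes* if no predicate is left open.

A positive tuple of a merged component uses only rows that were live before the merge. Hence the algorithm always knows the positive tuples of every component.

### 4.2 Estimation via Threshold Tests

**Intuition.** For two tables, sort the rows of the first by the fraction of the second that they match. The area under this curve is the selectivity. Testing whether $(\alpha_1,\alpha_2)$ lies under the curve needs about $1/\alpha_1$ and $1/\alpha_2$ rows from the two tables.

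**Formal Description.** Order a connected set $W$ of tables as $1,\dots,m$, and let $\alpha\in(0,\infty)^m$. A full tuple is *$\alpha$-good* if it is positive. A prefix $(t_1,\dots,t_{i-1})$ is $\alpha$-good if at least an $\alpha_i$ fraction of the rows $t_i$ extend it to an $\alpha$-good prefix. The tables *pass* $\alpha$ if the empty prefix is $\alpha$-good. The same definition applies to samples, with repeated draws treated as distinct rows.

### 4.3 CI via Smaller Joins

For $b\ge2$ and nonempty $W$, define the *hub bound*

$$H_b(W)=\max_{\emptyset\ne K\subseteq W} b^{-|K|}\mu(W\setminus K),\qquad H_b=H_b(V).$$

It measures the contribution of *hubs*: a $1/b$ fraction of the rows in each table of $K$ that match everything. Note that $b^{-k}\le H_b(W)\le1/b$, and that $H_{cb}\le H_b/c$ for $c\ge1$. Set

$$\kappa(G,r)=\begin{cases}1&\text{if }\operatorname{diam}G\le2r,\\[2pt] \frac{2r}{2r-1}&\text{if }G\text{ is a chain with }k\ge2r+2,\\[2pt] 2&\text{otherwise.}\end{cases}$$

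Appendix A.1 fixes a ratio $\lambda>1$, a grid $\mathcal G$ of $\tilde O(1)$ powers of $\lambda$, and numbers $M=\tilde O(1)$ and $a=\tilde O(b)$.

> **Algorithm 2: SRJ$(b,\varepsilon,r)$.**
>
> 1. For every connected $W\subseteq V$ and every $\alpha\in\mathcal G^W$, draw $\lceil M/\alpha_v\rceil$ independent uniform rows from each $T_v$ with $v\in W$.
> 2. Run Algorithm 1 on all these samples in parallel, with cap $a^{\kappa(G,r)}$. *Accept* $(W,\alpha)$ if its evaluation finishes and its sample passes $\alpha$.
> 3. Let $L(W)$ be the volume of the union of the boxes $\prod_{v\in W}(0,\alpha_v/\lambda]$ over accepted $\alpha$.
> 4. In order of increasing $|W|$, compute
> $$\hat H(W)=\max_{\emptyset\ne K\subseteq W}b^{-|K|}\prod_C U(C),\qquad U(W)=(1+\varepsilon)L(W)+\hat H(W),$$
> where $C$ ranges over the components of $W\setminus K$.
> 5. Return $[L(V),U(V)]$.

## 5 Theoretical Analysis of SRJ

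We first bound the CI of SRJ and compare it with that of any valid algorithm. We then show that the exponent cannot be improved. Full proofs are in Appendix A.

### 5.1 SRJ Achieves Statistical Guarantees

**Theorem 1.** *For all table sizes, SRJ$(b,\varepsilon,r)$ uses $r$ stages and has budget $\tilde O(b^{\kappa(G,r)})$. On every labeling, with probability at least $0.95$,*

$$l\le\mu\le u\qquad\text{and}\qquad u-l\le\varepsilon\mu+3^kH_b .$$

The main step is deterministic. If a predicate stays open for $r$ stages, we use the delayed predicates around it to construct a set $K$ with a large hub term. Thus only tests of small volume can be lost.

### 5.2 SRJ Matches Every Adaptive Algorithm

**Theorem 2.** *Let every table have at least $20b$ rows. Let $\mathcal A$ be a valid algorithm with budget $b$, any number of stages and any embeddings. Fix a labeling, and let $\omega$ be a median of the CI width of $\mathcal A$ on it. Then SRJ$(20\cdot3^kb,\varepsilon,r)$, whose budget is $\tilde O(b^{\kappa(G,r)})$, returns a CI of width at most $\varepsilon\mu+\omega$ with probability at least $0.95$.*

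Intuitively, $b$ calls cannot rule out hubs that occur once in $20b$ rows, so $\omega\ge H_{20b}$. In particular, wherever $\mathcal A$ reaches relative width $\varepsilon$, SRJ reaches relative width $2\varepsilon$.

### 5.3 The Trade-off Is Tight

We say that $G$ has an *$r$-stage gap of exponent $\xi$* if, for infinitely many $b$ and arbitrarily large tables, there is a random labeling with $\mu>0$ such that:

- SRJ with $\lceil\operatorname{diam}G/2\rceil$ stages and budget $\tilde O(b)$ returns a CI of width at most $2\varepsilon\mu$ with probability at least $0.95$.
- With constant embeddings, every valid $r$-stage algorithm with budget $b^\xi/20$ returns $l\le0$ with probability at least $0.9$.

In the second case, the algorithm cannot even certify that the join is nonempty.

**Theorem 3.** *Let $r\ge1$.*

*(a) Every tree of diameter greater than $2r$ has an $r$-stage gap of exponent $2r/(2r-1)$.*

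*(b) For every integer $c\ge1$, some tree of maximum degree $c+1$ has an $r$-stage gap of exponent $2c/(c+1)$.*

Theorems 2 and 3(a) determine the exponent for every chain and every number of stages. They also show that a tree avoids a polynomial loss exactly when its diameter is at most $2r$. With $r=2$, part (a) applies to every valid algorithm consisting of a pilot and a main sample, whatever its allocation rule. By part (b), degree-three trees can require exponent $4/3$ for any fixed $r$.

**Small Tables.** The size condition in Theorem 2 cannot be dropped.

**Proposition 4.** *For every $N$, there is a chain of $2r+2$ tables with at most $N$ rows each and a random labeling with $\mu>0$ such that the following hold. A valid $(r+1)$-stage algorithm with budget $(2r+1)N$ returns $\mu$ exactly. With constant embeddings, every valid $r$-stage algorithm with budget $N^2/20$ returns $l\le0$ with probability at least $0.9$.*

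## 6 Related Work

**Approximate Joins.** The closest work is [1], which supplies our query model. Its analysis compares BaS asymptotically with Weighted Wander Join and with the best allocation of its own strata. We compare with all valid algorithms, one input at a time, in the spirit of instance optimality [5]. Unequal sample sizes come from ripple join [2], and discarding rows comes from semi-join reduction [4].

**Limited Adaptivity.** For property testing in dense graphs, removing all adaptivity costs at most a quadratic factor [6]. Polynomial gaps occur for natural properties [7], and nearly quadratic gaps occur in general [8]. These results compare one stage with unlimited stages. Canonne and Gur [9] prove round hierarchies for strings and bounded-degree graphs. Li et al. [10] prove one for semantic regular expressions, and Feige et al. [11] study clique finding in few rounds. Our lower bounds use the familiar pointer-chasing idea that information advances one step per round [12]. The main new ingredient here is the matching upper bound for chains of any length.

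**Subgraph Counting.** Marcussen, Rubinfeld and Sudan [13] certify pattern counts for random graphs while remaining sound on all inputs. They determine the query exponent up to a constant factor, and they also control a count through smaller patterns. Planting high-degree vertices is a standard way to inflate subgraph counts [14]. Our volume identity is coordinate compression [15], and trying a geometric range of sampling rates is common in approximate counting [16].

## 7 Conclusion

On large tables, one pilot is enough for chains of up to five tables. From six tables on, it raises the required budget from $b$ to $b^{4/3}$ in the worst case, and $r$ stages require $b^{2r/(2r-1)}$. These results concern `COUNT` with fixed $k$ and $\varepsilon$. The hidden factors are large, and we make no claim about practical speed. We leave open the exact exponent of an individual branching tree of diameter greater than $2r$, for $r\ge2$.

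## Appendix A: Theoretical Justification

### A.1 Setup

We choose the parameters in the following order.

- $\gamma=\varepsilon/(6k)$ and $\lambda=1+\gamma$. Thus $\lambda^{3k}\le e^{\varepsilon/2}\le1+\varepsilon$.
- $\Lambda$ is the least positive integer with $(1+\ln(\Lambda b^k))^k\le\Lambda$.
- $\theta=b^{-k}/(4\Lambda)$ and $\mathcal G=\{\lambda^{-j}:j=1,2,\dots\}\cap[\theta,1]$.
- $\Gamma=2^k|\mathcal G|^k$, which bounds the number of pairs $(W,\alpha)$.
- $M$ is the least positive integer with $2k\Gamma(2M/\theta)^ke^{-\gamma^2M/6}\le1/40$.
- $a=40\cdot2^k\,\Gamma\Lambda(8M)^k\,b$.

Up to constants depending on $k$, we have $\Lambda=O(\ln^k2b)$, $|\mathcal G|=O(\varepsilon^{-1}\ln2b)$ and $M=O(\varepsilon^{-2}\ln(2b/\varepsilon))$. Hence $a=\tilde O(b)$, and SRJ makes at most $k\Gamma a^{\kappa(G,r)}=\tilde O(b^{\kappa(G,r)})$ calls.

### A.2 Capped Evaluation Finishes on Light Samples

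Let $P(W)$ be the number of positive tuples in $\prod_{v\in W}S_v$, with $P(\emptyset)=1$. A sample is *light* if $P(V)\ge1$ and

$$P(V\setminus K)\prod_{v\in K}|S_v|\le a^{|K|}\qquad\text{for every nonempty }K\subseteq V.$$

**Lemma 5.** *On a light sample, Algorithm 1 with cap $B\ge a^{\kappa(G,r)}$ finishes within $r$ stages.*

*Proof.* Put $x_v=\log_a|S_v|$ and $h(W)=\log_aP(W)$. Since $P(V)\ge1$, every $h(W)$ is nonnegative. Lightness says that

$$\sum_{v\in K}(x_v-1)+\sum_{C\text{ component of }V\setminus K}h(C)\le0.\tag{1}$$

Taking $K=\{v\}$ gives $x_v\le1$. So a cap of $a^2$ closes every predicate in the first stage.

It also gives $x_v+h(C)\le1$ for every component $C$ of $V\setminus\{v\}$. If all predicates in $C$ are closed, each table of $C$ has at most $P(C)$ live rows. This proves the following rule.

> **Leaf rule.** If all predicates on one side of an open predicate are closed at the start of a stage, that predicate closes in that stage.

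A tree of diameter at most $2r$ can be rooted to have height at most $r$. The leaf rule then closes all its predicates within $r$ stages. It remains to treat long chains.

**Notation.** Number the tables $1,\dots,k$, and let predicate $j$ join tables $j$ and $j+1$. Put $\delta=1/(2r-1)$, so that $B\ge a^{1+\delta}$. The *delay* $d_j\in\{0,\dots,r\}$ is the number of stages at whose end $j$ is still open. We must show that no delay equals $r$.

Call $j$ *late* if $d_j\ge1$. A late predicate $j$ *sees* another late predicate $j'$ if all predicates strictly between them have delay at most $d_j-2$. Equivalently, these predicates are closed at the start of stage $d_j$. Adjacent late predicates see each other.

A *right walk* is an increasing sequence of late predicates, each of which sees the next. A *left walk* is a decreasing one. Let $j^+$ and $j^-$ be the farthest predicates reachable from $j$ by a right and a left walk, respectively, allowing walks with no steps.

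For a nonempty set $K$ of tables, define its *gain*

$$g(K)=\sum_{v\in K}(x_v-1)+\sum_I h(I),$$

where $I$ ranges over the intervals strictly between consecutive elements of $K$. By (1) and $h\ge0$, we always have $g(K)\le0$.

**Step 1: Long delays have delayed neighbors.** If $d_j\ge2$, then on each side $j$ sees a predicate of delay at least $d_j-1$.

Indeed, $j$ does not close in stage $d_j$. By the leaf rule, each side contains a predicate that is open at the start of this stage. Take the nearest one.

**Step 2: A late predicate increases the gain.** Suppose $j$ sees $j'>j$, and $w=\min K$ satisfies $j+2\le w\le j'+1$. Then

$$g(K\cup\{j\})>g(K)+\delta .$$

To see this, let $I=\{j+1,\dots,w-1\}$. At the start of stage $d_j$, the tables in $I$ lie in one component, so table $j+1$ has at most $P(I)$ live rows. Predicate $j$ exceeds the cap in this stage, so $x_j+h(I)>1+\delta$. Adding table $j$ to $K$ changes the gain by $x_j-1+h(I)$.

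**Step 3: A walk increases the gain.** Let $j_0<\dots<j_m$ be a right walk, and suppose $w=\min K$ lies in $[j_0,j_m+1]$. Let $q$ be the number of indices $i$ with $j_i\le w-2$. Then there is a set $K'$ with

$$\max K'=\max K,\qquad\min K'\in\{j_0,j_0+1\},\qquad g(K')\ge g(K)+\lceil q/2\rceil\delta .$$

We use induction on $q$. If $q=0$, take $K'=K$. Otherwise $1\le q\le m$ and $j_{q-1}+2\le w\le j_q+1$, so Step 2 lets us add table $j_{q-1}$. This raises the gain by more than $\delta$ and lowers $q$ by one or two.

Steps 2 and 3 have mirror images for left walks, obtained by reversing the chain.

**Step 4: A long delay forces a large gain.** We claim that if $d_f\ge s\ge1$, then some $K$ satisfies

$$f^-\le\min K\le f+1,\qquad f\le\max K\le f^++1,\qquad g(K)>\varphi_s:=\frac{(2s-1)\delta-1}{2}.$$

The claim is invariant under reversing the chain. We prove it by strong induction on $s$.

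Set $f_0=f$. Applying Step 1 outward gives predicates

$$f_{-(s-1)}<\dots<f_0<\dots<f_{s-1},\qquad d_{f_i}\ge s-|i|,$$

such that $f_0,f_1,\dots$ is a right walk and $f_0,f_{-1},\dots$ is a left walk. All of them lie in $[f^-,f^+]$.

Let $t$ be the least $i\in\{1,\dots,s-1\}$ for which there is no left walk from $f_i$ to $f_{i-1}$, or no right walk from $f_{-i}$ to $f_{-(i-1)}$. If there is no such $i$, let $t=s$. By concatenation, there is a right walk $\mathcal W$ from $f_{-(t-1)}$ to $f_{s-1}$ that visits every $f_i$ between them.

*Case 1: $t=s$.* Predicate $f_{s-1}$ exceeds the cap in the first stage. So one of its two tables, $w$, has $x_w>(1+\delta)/2$, and $g(\{w\})>\varphi_1$. Apply Step 3 to $\{w\}$ and $\mathcal W$. Every $f_i$ with $i\le s-3$ is at most $w-2$, so $q\ge\max(0,2s-3)$. The resulting set has gain greater than $\varphi_1+(s-1)\delta=\varphi_s$. Its maximum is $w\in[f,f^++1]$.

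*Case 2: $t<s$.* By symmetry, assume there is no left walk from $f_t$ to $f_{t-1}$. A left walk that steps over $f_{t-1}$ could stop there instead. One that reaches $f_{t-1}+1$ could take one more step to it. Hence $f_t^-\ge f_{t-1}+2$.

The induction hypothesis for $f_t$ and $s-t$ gives a set $K$ with

$$f_{t-1}+2\le\min K\le f_t+1,\qquad f\le\max K\le f_t^++1\le f^++1,\qquad g(K)>\varphi_{s-t}.$$

Apply Step 3 to $K$ and $\mathcal W$. The predicates $f_{-(t-1)},\dots,f_{t-1}$ are all at most $\min K-2$, so $q\ge2t-1$. The resulting set has the same maximum, and its gain exceeds $\varphi_{s-t}+t\delta=\varphi_s$.

In both cases the new minimum is $f_{-(t-1)}$ or $f_{-(t-1)}+1$, which lies in $[f^-,f+1]$. This proves the claim.

Finally, $\varphi_r=0$. A predicate of delay $r$ would therefore give a set of positive gain, which is impossible. ∎

### A.3 SRJ Achieves Statistical Guarantees

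For connected $W$, let $D_W$ be the set of $\alpha\in(0,1]^W$ that the full tables pass. This set is closed under decreasing coordinates.

**Lemma 6.** *The volume of $D_W$ is $\mu(W)$.*

*Proof.* Draw $\alpha$ uniformly from $(0,1]^m$. We show by backward induction that each prefix is $\alpha$-good with probability equal to its fraction of positive completions. This is clear for full tuples.

For a prefix of length $i-1$, let $F$ be the fraction of its one-row extensions that are $\alpha$-good. Then $F$ depends only on $\alpha_{i+1},\dots,\alpha_m$, so $\mathbb P[\alpha_i\le F]=\mathbb E[F]$. By induction, $\mathbb E[F]$ is the fraction of positive completions. The empty prefix gives the lemma. ∎

*Proof of Theorem 1.* The budget was bounded in A.1. We define two events, each of probability at least $39/40$, and prove both guarantees on their intersection.

**The Tests Are Accurate.** Fix $(W,\alpha)$ and a sampled prefix of length $i-1$. The sample $S_i$ is independent of this prefix, and $\alpha_i|S_i|\ge M$. By the multiplicative Chernoff bounds, each of the following fails with probability at most $e^{-\gamma^2M/6}$. Goodness here refers to the full tables.

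- If the prefix is $\lambda\alpha$-good, at least an $\alpha_i$ fraction of $S_i$ extends it to a $\lambda\alpha$-good prefix.
- If the prefix is not $(\alpha/\lambda)$-good, less than an $\alpha_i$ fraction of $S_i$ extends it to an $(\alpha/\lambda)$-good prefix.

There are at most $k\Gamma(2M/\theta)^k$ sampled prefixes in total. By the choice of $M$, all these statements hold with probability at least $39/40$. Backward induction on the prefix length then gives, for every $(W,\alpha)$,

$$\text{the tables pass }\lambda\alpha\ \Longrightarrow\ \text{the sample passes }\alpha\ \Longrightarrow\ \text{the tables pass }\alpha/\lambda.\tag{2}$$

**The Sampled Joins Are Small.** For each $(W,\alpha)$ and nonempty $K\subseteq W$, put $Y_K=P(W\setminus K)\prod_{v\in K}|S_v|$. Its mean is $\mu(W\setminus K)\prod_{v\in W}|S_v|$. By Markov's inequality and a union bound, with probability at least $39/40$ all these variables satisfy

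$$Y_K\le40\cdot2^k\,\Gamma\,\mu(W\setminus K)\prod_{v\in W}|S_v|.\tag{3}$$

**Bounds on $L$.** Assume (2) and (3). We show that

$$L(W)\le\mu(W)\le(1+\varepsilon)L(W)+H_b(W).\tag{4}$$

By (2), every box counted in $L(W)$ lies in $D_W$. Lemma 6 gives the first inequality.

For the second, let $\tau=H_b(W)/\Lambda$, and take $\beta\in D_W$ with $\prod_v\beta_v\ge\tau$. Each $\beta_v$ is at least $\tau\ge4\theta$, so some grid point satisfies $\beta_v/\lambda^2<\alpha_v\le\beta_v/\lambda$ for all $v$. By (2), its sample passes $\alpha$, and in particular contains a positive tuple. Moreover,

$$\prod_{v\in W}|S_v|\le\prod_{v\in W}\frac{2M}{\alpha_v}\le\frac{(8M)^k\Lambda}{H_b(W)},\qquad\mu(W\setminus K)\le b^{|K|}H_b(W).$$

Substituting into (3) gives $Y_K\le(a/b)\,b^{|K|}\le a^{|K|}$. The sample is therefore light for the subtree $G[W]$. Since $\kappa(G[W],r)\le\kappa(G,r)$, Lemma 5 shows that $(W,\alpha)$ is accepted. Its box contains $\beta/\lambda^3$.

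With $m=|W|$, the points of $(0,1]^m$ whose product is below $\tau$ have volume

$$\tau\sum_{i<m}\frac{\ln^i(1/\tau)}{i!}\le\tau\bigl(1+\ln(\Lambda b^k)\bigr)^k\le H_b(W).$$

Hence $\mu(W)-H_b(W)\le\lambda^{3k}L(W)$, which proves (4).

**Coverage.** Suppose $U(C)\ge\mu(C)$ for all connected $C$ smaller than $W$. Then $\hat H(W)\ge H_b(W)$, and (4) gives $U(W)\ge\mu(W)$. By induction, $L(V)\le\mu\le U(V)$.

**Width.** We prove by induction on $|W|$ that

$$\hat H(W)\le3^{|W|-1}H_b(W),\qquad U(W)\le3^{|W|}\max\{\mu(W),H_b(W)\}.$$

Fix a nonempty $K\subseteq W$. For each component $C$ of $W\setminus K$, write $\max\{\mu(C),H_b(C)\}=b^{-|K_C|}\mu(C\setminus K_C)$, where $K_C\subseteq C$ may be empty. With $K^*=K\cup\bigcup_CK_C$, the induction hypothesis gives

$$b^{-|K|}\prod_CU(C)\le3^{|W|-1}b^{-|K^*|}\mu(W\setminus K^*)\le3^{|W|-1}H_b(W).$$

The bound on $U(W)$ follows from $(1+\varepsilon)L(W)\le2\mu(W)$ and $2+3^{|W|-1}\le3^{|W|}$. Finally, $u-l=\varepsilon L(V)+\hat H(V)\le\varepsilon\mu+3^kH_b$. ∎

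### A.4 SRJ Matches Every Adaptive Algorithm

*Proof of Theorem 2.* Let $K$ attain the maximum in $H_{20b}$ for the given labeling $O$. In each table $v\in K$, select a uniformly random set of $\lceil|T_v|/(20b)\rceil$ rows. Since $|T_v|\ge20b$, each row is selected with probability at most $1/(10b)$.

Form $O^+$ by labeling every pair that contains a selected row 1, and $O^-$ by labeling every such pair 0. Keep the embeddings unchanged. Then $O^-\le O^+$ pointwise. Consider a tuple that uses selected rows throughout $K$ and is positive on $V\setminus K$. It is positive under $O^+$ but not under $O^-$. Therefore the two selectivities differ by at least

$$(20b)^{-|K|}\mu(V\setminus K)=H_{20b}.$$

Run $\mathcal A$ on all three labelings with the same random bits. Its run on $O$ is independent of the selection and touches at most $2b$ rows. With probability at least $0.8$ it touches no selected row, and then the three outputs coincide. By validity on $O^+$ and $O^-$, the output on $O$ contains both selectivities with probability at least $0.7$. Hence $\omega\ge H_{20b}$.

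Theorem 1 completes the proof, because $3^kH_{20\cdot3^kb}\le H_{20b}$. ∎

### A.5 The Trade-off Is Tight

**Construction.** Choose a *central* predicate, and define the *depth* of a table as its distance to the nearer end of that predicate. Choose a set of *active* predicates that includes the central one. A table is *sparse* if it has depth less than $r$ and meets an active predicate.

Independently in each sparse table, mark a uniformly random $\rho$ fraction of the rows. Mark all rows of the other tables. An active predicate holds exactly when both rows are marked, and the other predicates always hold. If $S$ is the set of sparse tables, then $\mu=\rho^{|S|}>0$.

**Lemma 7.** *On this random labeling with constant embeddings, every valid $r$-stage algorithm with budget $\rho^{-2}/20$ returns $l\le0$ with probability at least $0.9$.*

*Proof.* We may assume that no pair is submitted twice. Consider the following simulated run. In stage $s$, a call is *suppressed* if it belongs to an active predicate whose two tables both have depth at most $r-s$. Suppressed calls are answered 0, and all other calls are answered truthfully.

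The depths of adjacent tables differ by at most one. So the answers in stage $s$ reveal only marks at depth at least $r-s$. The calls chosen in stage $s$ are therefore independent of the marks at depth at most $r-s$. Each suppressed call thus has two marked rows with probability $\rho^2$. By a union bound, with probability at least $0.95$ none has.

Calls to the central predicate are always suppressed. On this event, the simulated run therefore equals both the true run and the run in which the central predicate is identically false. The latter labeling has selectivity 0, so validity forces $l\le0$ on it with probability at least $0.95$. ∎

*Proof of Theorem 3.* We choose $\rho=b^{-z}$, with $b$ such that $1/\rho$ is an integer. The table sizes may be any multiples of $1/\rho$. Lemma 7 gives the second condition of a gap of exponent $2z$.

For the first condition, it suffices to show that $H_b\le\mu$. Indeed, by Theorem 1, SRJ$(3^kb/\varepsilon,\varepsilon,\lceil\operatorname{diam}G/2\rceil)$ then has budget $\tilde O(b)$ and, with probability at least $0.95$, width at most $2\varepsilon\mu$.

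For nonempty $K$, let $J$ be the set of sparse tables outside $K$ whose neighbors along active predicates all lie in $K$. The join on $V\setminus K$ constrains exactly the sparse tables outside $K\cup J$. Hence

$$\log_b\frac{b^{-|K|}\mu(V\setminus K)}{\mu}=z|J|+z|K\cap S|-|K|.\tag{5}$$

We show that (5) is at most 0. Since $z\le1$ below, each table of $K$ contributes a nonpositive amount.

**(a)** Take a path $v_0,\dots,v_{2r+1}$ in $G$. Make exactly its predicates active, with $v_rv_{r+1}$ central. Then $S=\{v_1,\dots,v_{2r}\}$. Set $z=r/(2r-1)$.

Split $J$ into maximal progressions $v_i,v_{i+2},\dots,v_{i+2(m-1)}$. Each progression has $m+1$ neighbors on the path, all in $K$, and different progressions have disjoint sets of neighbors. If these neighbors are all sparse, then $2m+1\le2r$, so $m\le r-1$. The progression and its neighbors then contribute

$$(2m+1)z-(m+1)=\frac{m+1-r}{2r-1}\le0 .$$

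Otherwise $m\le r$ and the contribution is smaller by at least $z$, so it is at most $(1-r)/(2r-1)\le0$.

**(b)** Let $G$ consist of two complete $c$-ary trees of height $r$, with their roots joined by the central predicate. Make all predicates active and set $z=c/(c+1)$. Every table of $J$ has its $c$ children in $K$, so $|K|\ge c|J|$. Thus (5) is at most $(c|J|-|K|)/(c+1)\le0$. ∎

*Proof of Proposition 4.* Use the path from part (a). Give each end table one row and each other table $N$ rows, and set $\rho=1/N$. Lemma 7 gives the lower bound.

For the upper bound, run Algorithm 1 on the full tables with cap $N$ for $r+1$ stages. Return the exact answer if it finishes, and $[0,1]$ otherwise. This algorithm is valid and has budget $(2r+1)N$. On the constructed labeling, each of the first $r$ stages closes the outermost open predicate on each side and leaves one live row in the next table. The last stage closes the central predicate. ∎
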